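# A short proof of the symmetry reduction of the level two RLT relaxation for the quadratic assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Klerk, E.-Nagy, Sotirov and Truetsch [*European Journal of Operational Research*, 233(3):488–499, 2014] obtained a reduced form of the level two RLT relaxation, with semidefinite constraints, of the quadratic assignment problem. It applies when both data matrices are symmetric and have transitive automorphism groups. We give a short, self-contained proof of their theorem. A sum-of-squares identity shows that the relaxation needs only three linear equations on a cone of symmetric tensors. Each of these equations is invariant under the group, so the reduction becomes a direct substitution. The proof also shows that, apart from the identifications between variables, the linear equations of the reduced program may be replaced by three.

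**Keywords:** reformulation-linearization technique, quadratic assignment problem, semidefinite programming, symmetry reduction.

**AMS subject classification:** 90C22, 90C27

## 1 Introduction

The *reformulation-linearization technique* (RLT) of Sherali and Adams [11] strengthens a relaxation by multiplying its constraints and treating the resulting monomials as new variables. Its second level was applied to the quadratic assignment problem (QAP) by Adams, Guignard, Hahn and Hightower [1]. For an instance of order $n$, this level has on the order of $n^6$ variables.

Symmetry in the data can make such relaxations much smaller. We refer to [2] for the general method, to [9] for a semidefinite programming (SDP) relaxation of the QAP, and to [4] for copositive hierarchies. De Klerk, E.-Nagy, Sotirov and Truetsch [8] added semidefinite constraints to the level two relaxation of the QAP and reduced it for symmetric data matrices with transitive automorphism groups. This is their main result [8, Theorem 21], and it gave improved bounds for partitioning problems on strongly regular graphs.

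The proof in [8], which is the only one known to us, carries every constraint through the reduction. The hard case is the family of matrix equations that link the level two variables to the level one variables. For these, [8] uses a coset decomposition of the Reynolds operator (Lemma 9 there), expands both sides in Kronecker products, and compares coefficients.

In this paper we remove the linking equations *before* any group is introduced. Three scalar equations remain, and all their coefficient matrices are fixed by the group. The reduced linking equations of [8] then turn out to be redundant: each of them computes one matrix entry in two ways. This proves the theorem in full, and replaces its $2n+2+d'_Ad'_B$ linear equations by three, where $d'_Ad'_B$ is the number of variables. (Identifications between variables are not counted.)

### Scope and organization of this paper

Section 2 states the relaxation and shows that three equations suffice. Section 3 fixes the notation for the groups, and Section 4 contains the theorem. The proof consists of Lemmas 1, 3 and 4 and the paragraphs following Theorem 5. It uses no result from the literature. Numbered statements of [8] refer to the version dated March 12, 2014.

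## 2 RLT cuts for the quadratic assignment problem

Let $A$ and $B$ be real symmetric $n\times n$ matrices, and write $[n]=\{1,\dots,n\}$. The QAP asks for the minimum of $\sum_{i,k}A_{ik}B_{\pi(i),\pi(k)}$ over all permutations $\pi$ of $[n]$.

We call the elements of $V=[n]\times[n]$ *cells*, and the $n$ rows and $n$ columns of this grid *lines*. Matrices of order $n^2$ are indexed by cells, with
$$(M\otimes N)\big((\alpha,\gamma),(\beta,\delta)\big)=M_{\alpha\beta}N_{\gamma\delta}.$$
We write $\langle M,N\rangle=\operatorname{trace}(M^{\mathsf T}N)$, and $M\succeq0$ means that $M$ is symmetric and positive semidefinite. The identity and all-ones matrices are $I$ and $J$, their order being clear from the context. The all-ones vector in $\mathbb R^V$ is $e$, and $e_L$ is the incidence vector of a line $L$. The 0-1 matrix
$$\Gamma=I\otimes(J-I)+(J-I)\otimes I$$
has its ones at the pairs of distinct cells that share a line.

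The level two variables form a tensor $T:V^3\to\mathbb R$. Here $T(u,v,w)$ stands for $x_ux_vx_w$, where $x\in\{0,1\}^V$ is a permutation matrix. Put
$$Z^{[u]}=T(u,\cdot,\cdot)\quad(u\in V),\qquad Y=\frac1n\sum_{u\in V}Z^{[u]}.$$
Let $\mathcal T$ be the convex cone of tensors that are *fully symmetric* (invariant under permuting the three arguments) and whose slices $Z^{[u]}$ are *doubly nonnegative* (positive semidefinite and entrywise nonnegative). The relaxation of [8] is
$$
\begin{aligned}
\min\ &\langle A\otimes B,Y\rangle\\
\text{s.t. }&\langle \operatorname{Diag}(e_L),Y\rangle=1\quad\text{for every line }L,\\
&\langle\Gamma,Y\rangle=0,\qquad\langle J,Y\rangle=n^2,\\
&\textstyle\sum_{u\in L}Z^{[u]}=Y\quad\text{for every line }L,\\
&T\in\mathcal T.
\end{aligned}
\tag{$QAP_{SDP+RLT-2}$}
$$
We refer to the two families indexed by lines as the *trace* equations and the *linking* equations. The feasible set is compact and contains $x\otimes x\otimes x$ for each permutation matrix $x$, so the minimum is attained.

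Our indexing is that of [8, §6]. The indexing of [8, §3] interchanges the two coordinates of a cell, which does not affect the optimal value.

**Lemma 1.** *A tensor $T\in\mathcal T$ is feasible for $(QAP_{SDP+RLT-2})$ if and only if*
$$\langle I,Y\rangle=n,\qquad\langle\Gamma,Y\rangle=0,\qquad\langle J,Y\rangle=n^2.\tag{1}$$
*In that case, for every cell $u$ and every line $L$,*
$$\langle\operatorname{Diag}(e_L),Z^{[u]}\rangle=\frac{1}{n^2}\langle J,Z^{[u]}\rangle.\tag{2}$$

*Proof.* A feasible tensor satisfies (1), as one sees by adding the trace equations of the $n$ rows.

Conversely, assume (1), and set $f_L=e_L-e/n$. Summing over all $2n$ lines, we have $\sum_Le_Le_L^{\mathsf T}=2I+\Gamma$ and $\sum_Le_L=2e$. Hence $\sum_Lf_Lf_L^{\mathsf T}=2I+\Gamma-\frac2nJ$, and
$$\sum_{u\in V}\sum_Lf_L^{\mathsf T}Z^{[u]}f_L=n\Big\langle 2I+\Gamma-\frac2nJ,\,Y\Big\rangle=n(2n+0-2n)=0 .$$
Since every $Z^{[u]}\succeq0$, it follows that $Z^{[u]}f_L=0$, that is,
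$$Z^{[u]}e_L=\frac1nZ^{[u]}e\qquad\text{for all }u\text{ and }L.\tag{3}$$
Entry $v$ of (3) reads $\sum_{w\in L}T(u,v,w)=\frac1n\sum_{w\in V}T(u,v,w)$. By full symmetry, this is entry $(u,v)$ of the linking equation for $L$.

Next, $T\ge0$ and $\langle\Gamma,Y\rangle=0$ force $Z^{[u]}(v,w)=0$ for distinct $v,w\in L$. Using (3) twice, we get
$$\langle\operatorname{Diag}(e_L),Z^{[u]}\rangle=e_L^{\mathsf T}Z^{[u]}e_L=\frac1{n^2}\,e^{\mathsf T}Z^{[u]}e,$$
which is (2). Summing over $u$ gives the trace equation $\langle\operatorname{Diag}(e_L),Y\rangle=\langle J,Y\rangle/n^2=1$. ∎

### 2.1 Related semidefinite programming relaxations

The device behind (3) is well known at level one. There, positive semidefiniteness yields the linearized assignment equations in the relaxation of Povh and Rendl [10]; see [8, Theorem 3]. The same idea underlies the facial reduction of Zhao, Karisch, Rendl and Wolkowicz [12], and $\sum_Lf_Lf_L^{\mathsf T}$ is a homogeneous version of the exposing matrix in [6, Lemma 2.4]. Squared constraints are also aggregated in [7], and the redundancy of the trace equations at level one is noted in [3]. The cone $\mathcal T$ comes from the hierarchy of Dong [5].

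The additional observation in Lemma 1 is that, for a fully symmetric tensor, the equations (3) *within* the slices are precisely the linking equations *between* the slices. We have not seen this stated for the level two relaxation.

## 3 Background on symmetry-induced reduction

Let $\operatorname{Aut}(A)$ be the group of permutations $\pi$ with $A_{\pi(i),\pi(k)}=A_{ik}$ for all $i,k$. From now on we assume that $\mathcal G_A=\operatorname{Aut}(A)$ and $\mathcal G_B=\operatorname{Aut}(B)$ act transitively on $[n]$. We write $\mathcal G_A[1]$ for the stabilizer of $1$, and fix $\pi^A_k\in\mathcal G_A$ with $\pi^A_k(k)=1$ for each $k\in[n]$.

The *orbitals* of a permutation group are its orbits on ordered pairs. Their 0-1 incidence matrices form a basis of its *centralizer ring*, the space of matrices fixed by the group. Let $A_1,\dots,A_{d_A}$ be this basis for $\mathcal G_A$, and let $A'_1,\dots,A'_{d'_A}$ be this basis for $\mathcal G_A[1]$. Each orbital of $\mathcal G_A$ is a union of orbitals of $\mathcal G_A[1]$, so we may define index sets $I_A(r)$ by
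$$A_r=\sum_{p\in I_A(r)}A'_p\qquad(r=1,\dots,d_A).$$
The symbols $\mathcal G_B[1]$, $\pi_k^B$, $B_s$, $B'_q$ and $I_B(s)$ have the corresponding meaning for $B$.

**Definition 2** (cf. [8, Definition 19])**.** *For $i,\alpha,\beta\in[n]$, let $a(i,\alpha,\beta)$ be the unique index $p$ with $(A'_p)_{\pi_i^A(\alpha),\pi_i^A(\beta)}=1$. Put*
$$
\begin{aligned}
p\sim_{1A}\tilde p&\iff(p,\tilde p)=\big(a(i,\alpha,\beta),\,a(\alpha,\beta,i)\big)\ \text{ for some }i,\alpha,\beta,\\
p\sim_{2A}\tilde p&\iff(p,\tilde p)=\big(a(i,\alpha,\beta),\,a(\beta,i,\alpha)\big)\ \text{ for some }i,\alpha,\beta.
\end{aligned}
$$
*Define $b(j,\gamma,\delta)$, $\sim_{1B}$ and $\sim_{2B}$ from $B$ in the same manner.*

## 4 Symmetry reduction of $(QAP_{SDP+RLT-2})$

The group $\mathcal G=\mathcal G_A\times\mathcal G_B$ acts transitively on $V$ by $(\sigma,\tau)(i,j)=(\sigma(i),\tau(j))$. It acts on matrices by $(gM)(gv,gw)=M(v,w)$, and likewise on tensors. It fixes each of
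$$I,\qquad\Gamma,\qquad J,\qquad A\otimes B.\tag{4}$$

The next two lemmas are the usual steps of averaging and passing to orbits [2, §1.2]. They take the place of statements 15–18 and 20 of [8]. By Lemma 1, the four matrices in (4) are the only data that we need to consider.

**Lemma 3.** *Problem $(QAP_{SDP+RLT-2})$ has a $\mathcal G$-invariant optimal solution.*

*Proof.* Replacing $T$ by $gT$ preserves $\mathcal T$ and replaces $Y$ by $gY$. It therefore preserves (1) and the objective value. By Lemma 1 and convexity, the average of an optimal solution over $\mathcal G$ is optimal. ∎

Let $o=(1,1)\in V$. For $z\in\mathbb R^{d'_A\times d'_B}$, write
$$Z=\sum_{p,q}z_{pq}\,A'_p\otimes B'_q .$$

**Lemma 4.** *The rule $Z^{[go]}=gZ$ $(g\in\mathcal G)$ defines a bijection between the arrays $z$ and the $\mathcal G$-invariant tensors $T$. Under this bijection, $\langle C,Y\rangle=n\langle C,Z\rangle$ for each matrix $C$ in (4). Moreover, $T\in\mathcal T$ if and only if*
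$$z\ge0,\qquad\sum_{p,q}z_{pq}\,A'_p\otimes B'_q\succeq0,\tag{5}$$
$$z_{pq}=z_{\tilde p\tilde q}\quad\text{if }\ (p\sim_{1A}\tilde p\text{ and }q\sim_{1B}\tilde q)\ \text{ or }\ (p\sim_{2A}\tilde p\text{ and }q\sim_{2B}\tilde q).\tag{6}$$

*Proof.* Invariance of $T$ means that $Z^{[gu]}=gZ^{[u]}$ for all $g$ and $u$. By transitivity, an invariant tensor is determined by its slice $Z^{[o]}$, and this slice may be any matrix fixed by the stabilizer $\mathcal G_A[1]\times\mathcal G_B[1]$ of $o$. The orbitals of the stabilizer are the supports of the matrices $A'_p\otimes B'_q$. This gives the bijection.

Each of the $n^2$ slices has the form $gZ$. Hence $\langle C,Y\rangle=n\langle C,Z\rangle$ whenever $C$ is fixed by $\mathcal G$, and the slices are doubly nonnegative exactly when (5) holds.

Finally, let $u=(i,j)$, $v=(\alpha,\gamma)$ and $w=(\beta,\delta)$. Applying $(\pi^A_i,\pi^B_j)$, which sends $u$ to $o$, gives
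$$T(u,v,w)=z_{a(i,\alpha,\beta),\,b(j,\gamma,\delta)}.$$
Thus (6) says that $T(u,v,w)=T(v,w,u)=T(w,u,v)$ for all $u,v,w$. For a tensor with symmetric slices this is equivalent to full symmetry, since a 3-cycle and a transposition generate all permutations of three arguments. ∎

We can now prove the reduction. Part (i) below is Theorem 21 of [8], and part (ii) is the smaller formulation announced in the introduction.

**Theorem 5.** *Let $A$ and $B$ be real symmetric $n\times n$ matrices such that $\operatorname{Aut}(A)$ and $\operatorname{Aut}(B)$ act transitively on $[n]$. With the notation of Section 3, the following hold.*

*(i) The optimal value of $(QAP_{SDP+RLT-2})$ equals*
$$\min\ n\sum_{p,q}z_{pq}\langle A,A'_p\rangle\langle B,B'_q\rangle$$
*subject to (5), (6) and*
$$\sum_{p,q}z_{pq}\operatorname{trace}(A'_p)(B'_q)_{ii}=\frac1n,\qquad\sum_{p,q}z_{pq}\operatorname{trace}(B'_q)(A'_p)_{ii}=\frac1n\qquad(i\in[n]),\tag{7}$$
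$$\sum_{p,q}z_{pq}\Big(\operatorname{trace}(A'_p)\langle J-I,B'_q\rangle+\operatorname{trace}(B'_q)\langle J-I,A'_p\rangle\Big)=0,\tag{8}$$
$$\sum_{p,q}z_{pq}\langle J,A'_p\rangle\langle J,B'_q\rangle=n,\tag{9}$$
$$\sum_{\bar p\in I_A(r)}\frac{\langle A'_{\bar p},J\rangle}{\langle A_r,J\rangle}\,z_{\bar pq}=\sum_{\bar q\in I_B(s)}\frac{\langle B'_{\bar q},J\rangle}{\langle B_s,J\rangle}\,z_{p\bar q},\tag{10}$$
*where (10) is imposed for all $r\in[d_A]$, $s\in[d_B]$, $p\in I_A(r)$ and $q\in I_B(s)$.*

*(ii) The feasible set in (i) is unchanged if (7) and (10) are together replaced by the single equation*
$$\sum_{p,q}z_{pq}\operatorname{trace}(A'_p)\operatorname{trace}(B'_q)=1.\tag{11}$$

*Proof.* Let $F$ be the feasible set in (i), and $F_0$ the one in (ii). Because $\langle M\otimes N,A'_p\otimes B'_q\rangle=\langle M,A'_p\rangle\langle N,B'_q\rangle$, the objective is $n\langle A\otimes B,Z\rangle$, and equations (11), (8) and (9) read
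$$\langle I,Z\rangle=1,\qquad\langle\Gamma,Z\rangle=0,\qquad\langle J,Z\rangle=n.$$
By Lemma 4 these are the equations (1). So Lemmas 1 and 4 identify $F_0$ with the set of invariant feasible solutions of $(QAP_{SDP+RLT-2})$, with equal objective values. By Lemma 3, the minimum over $F_0$ is the optimal value. It remains to show that $F=F_0$.

Summing the first equation of (7) over $i$ gives (11), so $F\subseteq F_0$. Conversely, let $z\in F_0$, and let $T$ be the corresponding feasible tensor. The equations (7) say that $\langle\operatorname{Diag}(e_L),Z\rangle=1/n$ for every line $L$. They follow from (2) at $u=o$, since $\langle J,Z\rangle=n$.

To obtain (10), fix a position $((\alpha,\gamma),(\beta,\delta))$ in the support of $A'_p\otimes B'_q$. As $g$ runs through $\mathcal G_A\times\{\mathrm{id}\}$, the cell $go$ runs through the first column, meeting each of its cells equally often. By the linking equation for this column, $Y/n$ is the average of the matrices $gZ$ over these $g$. The entry of $Y/n$ at our position is therefore the mean of $Z((\alpha',\gamma),(\beta',\delta))$ over the $\mathcal G_A$-orbit of $(\alpha,\beta)$, which is the support of $A_r$.

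This orbit has $\langle A_r,J\rangle$ pairs $(\alpha',\beta')$. For each $\bar p\in I_A(r)$, exactly $\langle A'_{\bar p},J\rangle$ of them lie in the support of $A'_{\bar p}$, and these contribute the value $z_{\bar pq}$. Hence the mean is the left side of (10). Using the first row and $\{\mathrm{id}\}\times\mathcal G_B$ instead, we find that the same entry of $Y/n$ is the right side of (10). Thus $z\in F$. ∎

Note that substituting an invariant tensor into the trace equations gives only (11). The step from (11) to the individual equations (7) is not written out in [8]; here it is supplied by (2).

The proof applies unchanged to any transitive subgroups of $\operatorname{Aut}(A)$ and $\operatorname{Aut}(B)$. Also, both formulations in Theorem 5 have the same linear matrix inequality (5), so the block diagonalizations used in [8] remain available for the smaller one.
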